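\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\Av}{Av}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Asymptotic Probabilities of Individual Window Sizes\\ for TCP Compound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single TCP Compound connection with independent packet losses and no queuing. The window is halved at a loss and is rounded down to a whole number of packets in every round trip time. As the packet error rate goes to $0$, the scaled stationary window converges weakly to a fluid limit with a continuous density. We ask whether this density gives the probabilities of individual window sizes, and show that it does not, for any growth exponent $k\in(0,1)$. We then find the correct approximation when the gain $\alpha$ is rational and $k=1-1/d$ for an integer $d\ge4$, which includes the standard parameters. In this case, up to an error that vanishes in total variation, the probability of a window size $w$ is an explicit function of $w$ and of the smallest window from which $w$ can be reached without a loss. For $k=3/4$, the total variation distance from the fluid approximation tends to a constant larger than $1/5$.
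\end{abstract}

\section{Introduction}
TCP Reno increases its window by one packet per round trip time (RTT), which is slow on links with a large bandwidth delay product. TCP Compound \cite{Tan} instead increases a window of size $w$ by about $\alpha w^k$ when it sees no queuing. The standard values are $\alpha=1/8$ and $k=3/4$. Since windows are large when losses are rare, it is customary to treat the window as a fluid. A growing Reno window passes through every integer, but a growing Compound window skips most of them. It is therefore unclear whether the fluid density tells us how often a given window size occurs.

Limit theorems for small packet error rates $p$ are available for many TCP models. In \cite{DGR}, the authors prove weak convergence of the scaled Reno window and compute the limiting law. In \cite{OS}, the authors prove weak convergence of stationary distributions for real-valued windows with power-law increments. In \cite{Bardet}, the authors give total variation estimates for the approach of the limiting Reno process to its equilibrium.

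For TCP Compound, the steady state window distribution is computed numerically from Markov models in \cite{Blanc,PS2}. The closest work is that of Poojary and Sharma \cite{PS}. They show that the window is a positive recurrent chain on a countable state space. Using fluid growth between losses, they also show that the stationary window at loss epochs, scaled by $p^{1/(2-k)}$, converges weakly. Weak convergence does not determine the probabilities of single states, and we know of no result on their asymptotics. The effect of round-off on invariant measures has been studied for deterministic maps, see \cite{Lanford,Gui}.

In this paper we study these probabilities for the integer-valued chain. The integers split into orbits of the loss-free update, which we call tracks. A window size on a track that has only just started can be entered in few ways, and so it is rare. Theorem \ref{thm:fail} shows that, for all $\alpha>0$ and $k\in(0,1)$, this prevents convergence to the fluid limit in total variation. Theorem \ref{thm:main} gives the approximation that does hold in total variation, for rational $\alpha$ and $k\in\{3/4,4/5,5/6,\dots\}$. The difficulty is that halving carries the irregularity into the next loss cycle. We show that it is averaged out there, because the tracks of $w$ and of $\lfloor w/2\rfloor$ are asymptotically independent given the scaled size of $w$.

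The proof borrows two classical ideas. One is the use of iterated commutators to reach small scales, as in \cite{Ghys,DN}. The other is the reduction of an exponential sum to a coboundary equation \cite{Furstenberg}, which was studied for indicators of arcs in \cite{Veech}.

Section \ref{sec:model} sets up the model. Section \ref{sec:fluid} describes the fluid approximation and shows that it fails in total variation. Section \ref{sec:main} proves the corrected approximation, and Section \ref{sec:error} evaluates the error of the fluid one. We conclude in Section \ref{sec:conc}. A computation with flows is left to the appendix.

\section{System model for TCP Compound}\label{sec:model}
Each packet is lost independently with probability $p$, the RTT is constant, and the window has no upper limit. We use the window recursion of \cite{PS} with drop factor $1/2$. That recursion does not specify a rounding rule, and we round down at each update. For $\alpha>0$, $k\in(0,1)$ and $w\in\mathbb N=\{1,2,\dots\}$, let
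\[
Sw=w+\max\{1,\lfloor\alpha w^k\rfloor\},\qquad Hw=\max\{1,\lfloor w/2\rfloor\}.
\]
Then $W_{n+1}=SW_n$ with probability $(1-p)^{W_n}$, and $W_{n+1}=HW_n$ otherwise. Every state leads to $1$, and $\E[W_{n+1}^2\mid W_n=w]\le w^2/4+C_p$. Hence there is a unique stationary distribution $\pi$, and it has a finite second moment.

The map $S$ is strictly increasing. An integer outside its range is a \emph{root}. The \emph{tracks} $\{b,Sb,S^2b,\dots\}$, with $b$ a root, partition $\mathbb N$. Let $b(w)$ be the root of the track of $w$. For the standard parameters the first roots are $1,42,72,105$. We write $v\preceq w$ if $w=S^nv$ for some $n\ge0$.

A stationary loss cycle starts with a window $V$, lasts $G$ RTTs, and has its loss at the window $U=S^{G-1}V$. Let $\mu$ and $\nu$ be the laws of $V$ and $U$. Then $HU$ has law $\mu$, and
\begin{align}
\nu(w)&=\E[G]\,\bigl(1-(1-p)^w\bigr)\,\pi(w),\label{eq:nu}\\
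\pi(Sw)&=(1-p)^w\pi(w)+\mu(Sw)/\E[G].\label{eq:balance}
\end{align}
At a root, $\pi(b)=\mu(b)/\E[G]$. Therefore
\begin{equation}\label{eq:cycle}
\pi(w)=\frac1{\E[G]}\sum_{v\preceq w}\mu(v)Q(v,w),\qquad Q(v,w)=\prod_{v\preceq x\prec w}(1-p)^x .
\end{equation}

Put
\[
M=p^{-\frac1{2-k}},\qquad N=M^{1-k},\qquad \theta=2^{1-k},\qquad y(x)=\frac{x^{2-k}}{\alpha(2-k)},
\]
so that $pMN=1$ and $y(w/M)=p\,y(w)$. Limits are taken as $p\to0$ unless stated otherwise, and $c,C$ denote positive constants independent of $p$. As $w\to\infty$,
\begin{equation}\label{eq:steps}
(Sw)^{1-k}-w^{1-k}\to\alpha(1-k),\qquad \frac{y(Sw)-y(w)}{w}\to1 .
\end{equation}
Both quantities thus lie between positive constants. So a track has $O(x^{1-k})$ points in $[1,x]$, and $S^nv\ge cn^{1/(1-k)}$. It follows that, uniformly in $v$,
\begin{equation}\label{eq:Q}
Q(v,w)\le e^{-c(y(w/M)-y(v/M))},\qquad \sum_{w\succeq v}Q(v,w)=O(N).
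\end{equation}

\section{Fluid approximation for TCP Compound}\label{sec:fluid}
\subsection{The weak limit}
Let $E_0,E_1,\dots$ be independent exponential variables with mean $1$. Define $\overline V$, $\overline U$ and $\gamma$ by
\[
y(\overline V)=\sum_{j\ge1}2^{-(2-k)j}E_j,\qquad y(\overline U)=y(\overline V)+E_0,\qquad
\gamma=\frac{(\theta-1)\,\E[\overline V^{\,1-k}]}{\alpha(1-k)} .
\]
Then $\overline U/2$ has the law of $\overline V$, and $\gamma=\E\int_{\overline V}^{\overline U}dx/(\alpha x^k)$. The variable $y(\overline V)$ has a bounded continuous density, and $\E e^{y(\overline V)}<\infty$. So $\overline V$ has a continuous density $m(t)=O(t^{1-k})$. For $0\le b\le x$, let
\begin{equation}\label{eq:Phi}
\rho(x)=\frac{e^{-y(x)}}{\alpha\gamma\,x^k}\int_0^x m(t)e^{y(t)}\,dt,\qquad
\Phi(x,b)=\frac{e^{-y(x)}}{\alpha\gamma}\int_b^x \frac{m(t)e^{y(t)}}{t^k}\,dt .
\end{equation}
Both functions are continuous and $O(e^{-y(x)})$. By Fubini's theorem, and by computing the density of $\overline U$ in two ways,
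\begin{equation}\label{eq:ident}
\int_0^1\Phi(x,x\zeta^{1/k})\,d\zeta=\rho(x),\qquad \gamma x\rho(x)=\tfrac12 m(x/2).
\end{equation}

The next result is the analogue for our chain of the limit theorems in \cite{DGR,OS,PS}. We prove it because the rounding is different.

\begin{proposition}\label{prop:weak}
We have $\E[U]=O(M)$, $(V/M,U/M)\Rightarrow(\overline V,\overline U)$ and $\E[G]/N\to\gamma$. Under $\pi$, the window divided by $M$ converges weakly to a variable $\overline W$ with density $\rho$.
\end{proposition}
\begin{proof}
Let $Y=\sum_{V\preceq x\prec U}x$, and let $Y^*$ be the index of the first lost packet of the cycle. Then $Y^*$ is geometric with mean $1/p$ and independent of $V$, and $Y<Y^*\le Y+U$. By \eqref{eq:steps},
\[
\E y(U/M)\le\E y(V/M)+C\le2^{k-2}\,\E y(U/M)+C'.
\]
Hence $\E y(U/M)=O(1)$. Using \eqref{eq:steps} again, $y(U/M)-y(V/M)-pY^*\to0$ in probability. So in any subsequential limit $(V',U')$, the difference $y(U')-y(V')$ is exponential and independent of $V'$, and $U'/2$ has the law of $V'$. Iterating this relation identifies the limit.

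For bounded continuous $f$, the Riemann sum $N^{-1}\sum_{V\preceq x\preceq U}f(x/M)$ converges in law to $\int_{\overline V}^{\overline U}f(x)\,dx/(\alpha x^k)$. It is $O((U/M)^{1-k})$, so its mean converges to the mean of the limit, which is $\gamma\int f\rho$. By \eqref{eq:cycle}, this proves the last two claims.
\end{proof}

We denote by $\overline\pi$ and $\overline\mu$ the laws of $\lceil M\overline W\rceil$ and $\lceil M\overline V\rceil$. These are the fluid approximations to $\pi$ and $\mu$.

\subsection{Failure for individual window sizes}
Let $\pi^*$ be given by \eqref{eq:cycle} with $\overline\mu$ in place of $\mu$. Thus $\pi^*$ describes a cycle whose initial window follows the fluid approximation.

\begin{lemma}\label{lem:roots}
(a) If $f(x,b)$ is continuous and $O(e^{-y(x)})$, then
\[
\frac1M\sum_w f\Bigl(\frac wM,\frac{b(w)}M\Bigr)\to\int_0^\infty\!\!\int_0^1f(x,x\zeta^{1/k})\,d\zeta\,dx .
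\]
(b) We have $\sum_w|\pi^*(w)-M^{-1}\Phi(w/M,b(w)/M)|\to0$.
\end{lemma}
\begin{proof}
(a) The interval $[w,Sw)$ consists of exactly one point from each track whose root is below $Sw$. So there are $Sw-w$ such roots, and the number of roots up to $x$ is asymptotic to $\alpha x^k$. For $v$ uniform in $[w,Sw)$, the root $b(v)$ is uniform among these roots. Hence $(b(v)/w)^k$ becomes uniform on $[0,1]$ as $w\to\infty$. Now partition $\mathbb N$ into the intervals $[w,Sw)$ with $w$ on the track of $1$.

(b) For fixed $\E[G]$ and $\gamma$, both terms are linear in $m$. By \eqref{eq:Q}, a part $m_1\ge0$ of $m$ contributes mass $O(\int m_1)$ to the first. It contributes mass $O(\int m_1(t)t^{-k}e^{y(t)}dt)$ to the second. So we may replace $m$ by a continuous function with compact support in $(0,\infty)$. Near $v=tM$, successive values of $v/M$ on a track differ by $(1+o(1))\alpha t^k/N$. For $w=O(M)$, \eqref{eq:steps} gives $Q(v,w)=e^{y(v/M)-y(w/M)}+o(1)$. Hence $M\pi^*(w)$ is a Riemann sum for $\Phi(w/M,b(w)/M)$, with error $o(1)$ uniformly for $w=O(M)$. The tail is controlled by \eqref{eq:Q}.
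\end{proof}

\begin{theorem}\label{thm:fail}
For every $\alpha>0$ and $k\in(0,1)$,
\[
\liminf_{p\to0}\|\mu-\overline\mu\|_1>0\qquad\text{and}\qquad\liminf_{p\to0}\|\pi-\overline\pi\|_1>0 .
\]
\end{theorem}
\begin{proof}
Suppose $\|\mu-\overline\mu\|_1\to0$ along a sequence. Then $\|\pi-\pi^*\|_1\to0$ by \eqref{eq:Q}. Write $x=w/M$. On bounded ranges of $x$, and up to errors that vanish in $\ell^1$, we get from \eqref{eq:nu}, \eqref{eq:ident} and Lemma \ref{lem:roots}(b) that
\[
\nu(w)\approx\frac{\gamma x}{M}\,\Phi\Bigl(x,\frac{b(w)}M\Bigr),\qquad \mu(Hw)\approx\frac{2\gamma x}{M}\,\rho(x).
\]
Since $\nu(w)\le\mu(Hw)$, Lemma \ref{lem:roots}(a) forces $\Phi(x,b)\le2\rho(x)$ for all $b\le x$. But $\Phi(x,0)/\rho(x)\sim cx^k$ as $x\to\infty$. This proves the first claim. If $\|\pi-\overline\pi\|_1\to0$ along a sequence, then \eqref{eq:nu}, \eqref{eq:ident} and tightness give $\|\mu-\overline\mu\|_1\to0$, which we have just excluded.
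\end{proof}

\section{Window size approximation with random losses}\label{sec:main}
We now show that $\pi$ is close to $\pi^*$, even though $\mu$ is far from $\overline\mu$. In this section and the next we assume that
\begin{equation}\label{eq:hyp}
\alpha\text{ is rational and }k=1-1/d\text{ for an integer }d\ge4 .
\end{equation}
Then $M=N^d$ and $\theta=2^{1/d}$. Put $r=d-2$ and $z=w^{1/d}$. Estimates for $w\asymp M$ are uniform on each range $[M/C,CM]$. We write $\Av_{n<J}$ for the average over $0\le n<J$.

\subsection{Combining growth and halving}
Define $T(2v+i)=2Sv+i$ for $v\ge1$ and $i\in\{0,1\}$, and let $T1=1$. This map is strictly increasing, and $HTw=SHw$ for $w\ge2$. We have to show that the orbits of $S$ and of $T$ are nearly independent.

A word $g$ in $S^{\pm1},T^{\pm1}$ is an injection defined on a subset of $\mathbb N$. Let $g^\flat$ be obtained from $g$ by replacing $S^{-1}$ with $w\mapsto\max\{v:Sv\le w\}$, and likewise for $T^{-1}$. These relaxed inverses are nondecreasing and $1$-Lipschitz, and $g^\flat$ extends $g$. Given positive integers $j_1,\dots,j_r$, define the words
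\[
R_1=T^{j_1},\quad R_{i+1}=R_i^{-1}S^{j_{i+1}}R_i,\quad R=R_r,\quad Z_n=R^{-1}S^nR,\quad X_n=S^{-n}Z_n,
\]
and the number
\[
\Delta=\tfrac12(d-1)!\,d^{1-d}\alpha^d(\theta^2-\theta)\,j_1\cdots j_r .
\]
By \eqref{eq:hyp}, $\Delta$ is irrational. The next lemma says that $X_n$ lowers a window by about $n\Delta$ packets. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:flow}
There is a polynomial $F(w)=\alpha z^{d-1}+\cdots$ in $z$ with the following properties. Let $\tilde S^t$ be the flow of $\dot w=F(w)$, let $\tilde T^tw=2\tilde S^t(w/2)$, and let $\tilde g$ be the word $g$ evaluated in these flows.

(a) If $g$ has length $\ell=o(N)$ and $w\asymp M$, then $g^\flat w=\tilde gw+O(\ell)=(1+o(1))w$ and $\tilde g'(w)=1+o(1)$. The word $g$ is undefined at only $O(\ell M/N)$ such $w$.

(b) For fixed $g$ and large $z$, $\tilde gw$ is a convergent Laurent series in $z$ with leading term $z^d$. For fixed $n$, $\tilde T^nw=\tilde S^{n\theta}w+o(N^{d-1})$ when $w\asymp M$.

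(c) Let $q\le j_i\le Kq$ for all $i$, with $K$ fixed, and let $q,J=o(N)$. Uniformly for $0\le n\le J$ and $w\asymp M$,
\begin{align}
\tilde X_{n+1}w&=\tilde X_nw-(1+o(1))\Delta,\label{eq:X}\\
Z^\flat_{n+1}w&=SZ_n^\flat w-(1+o(1))\Delta+O(q).\label{eq:Z}
\end{align}

(d) For fixed $j_1,\dots,j_r$ and $w\asymp M$, we have $\alpha(R^\flat w)^k-\alpha(S^{j_r}w)^k\to s$, where $s=-\frac{d-1}{d-2}\Delta$.
\end{lemma}

For real functions on $\mathbb N$, let $\langle f,f'\rangle=M^{-1}\sum_wf(w)f'(w)$, with norm $\|\cdot\|$. We set $f\circ g=0$ where $g$ is undefined, and $g_*f=f\circ g^{-1}$. These two operations are adjoint contractions, and $S_*$ and $T_*$ are isometries.

A function $\phi$, depending on $p$, is \emph{stable} if it is supported in a range $[M/C,CM]$, $\|\phi\|=O(1)$, and $\|\phi\circ S^n-\phi\|\to0$ whenever $0\le n=o(N)$. Expanding the square gives $\|S^n_*\phi-\phi\|\to0$ as well. Hence, for $J=o(N)$,
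\begin{equation}\label{eq:ZX}
\max_{n\le J}\|\phi\circ Z_n-\phi\circ X_n\|\to0 .
\end{equation}
A \emph{cutoff} is a Lipschitz function $\chi:(0,\infty)\to[0,1]$ with compact support.

We now show that a correlation between growth and halving forces recurrence under the words $Z_n$. The parameter $q$ lets us choose the scale at which this happens.

\begin{lemma}\label{lem:rec}
Let $\phi,\psi$ be stable, and let $f=\phi$ or $0\le f\le\phi$. Suppose that $\langle f,\psi\circ H\rangle\ge\delta>0$. Then there is a constant $K$ with the following property. For all positive integers $q,J=o(N)$ and small $p$, there are integers $j_1,\dots,j_r\in[q,Kq]$ and $J_1,J_2\in[J/K,J]$ such that
\[
\Av_{n<J_1}\langle f,f\circ T^n\rangle\ge1/K,\qquad \Av_{n<J_2}\langle f,f\circ Z_n\rangle\ge1/K .
\]
\end{lemma}
\begin{proof}
Let $C_0$ bound $\|\phi\|$ and $\|\psi\circ H\|$. Put $\delta_0=\delta$ and $\delta_{i+1}=\delta_i^2/(8C_0^2)$. Take an integer $K\ge(1+C_0^2)/\delta_i$ for all $i\le r+1$.

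We proceed in stages $i=0,\dots,r$. At stage $0$, let
\[
f_n=T_*^nf,\qquad \psi_0=\psi\circ H,\qquad a_n=\langle f,f\circ T^n\rangle .
\]
At stage $i\ge1$, let
\[
f_n=S_*^n(R_i)_*f,\qquad \psi_i=\phi,\qquad a_n=\langle f,f\circ R_i^{-1}S^nR_i\rangle .
\]
In both cases $\langle f_n,f_{n'}\rangle=a_{|n-n'|}$.

Assume that $\langle f_0,\psi_i\rangle\ge\delta_i$, as holds for $i=0$. By stability, $\langle f_n,\psi_i\rangle\ge\delta_i/2$ for $n\le\max\{Kq,J\}$. So any average of these $f_n$ has squared norm at least $2\delta_{i+1}$.

First average $f_q,f_{2q},\dots,f_{Kq}$. The diagonal terms contribute at most $C_0^2/K$, so $a_j\ge\delta_{i+1}$ for some $j\in[q,Kq]$. If $i<r$, take $j_{i+1}=j$. Then
\[
\langle(R_{i+1})_*f,\phi\rangle\ge\langle(R_{i+1})_*f,f\rangle=a_j\ge\delta_{i+1},
\]
which is the assumption for the next stage.

Next average $f_0,\dots,f_{J-1}$. Since $a_0\ge0$, we get $\delta_{i+1}J^2\le\sum_{l=1}^J\sum_{n<l}a_n$. So $\sum_{n<l}a_n\ge\delta_{i+1}J$ for some $l\le J$, and $a_n\le C_0^2$ gives $l\ge J/K$. Stages $0$ and $r$ yield $J_1$ and $J_2$.
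\end{proof}

\subsection{The window does not concentrate on few values}
Irregularities could build up over many cycles and confine the window to $o(M)$ values. We first exclude this.

\begin{proposition}\label{prop:tight}
We have $\lim_{\Lambda\to\infty}\limsup_{p\to0}\Prob(M\nu(U)>\Lambda)=0$.
\end{proposition}
\begin{proof}
Let $\sigma(w)$ be the probability that $V$, and hence $U$, lies on the track of $w$. Since $\Prob(U=w\mid V)\le pw$, we have $M\nu(w)\le CN^{d-1}\sigma(w)$ for $w=O(M)$. So it suffices to show that $N^{d-1}\sigma(U)$ is tight.

\emph{Spread along tracks.} The Shannon entropies of $U$ and $V$ are finite, because their means are. The map $H$ is at most three-to-one, so $\Ent(V)\ge\Ent(U)-\log3$. As $b(V)=b(U)$,
\[
\Ent(V\mid b(V))\ge\Ent(U\mid V)-\log3\ge-\log(3p\,\E[U])\ge\log N-C .
\]
Thus $\iota=\log(N\mu(V)/\sigma(V))$ has mean at most $C$. A track has $O(Ne^{(1-k)t})$ points below $Me^t$. So for $t>0$,
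\[
\Prob(\iota<-t)\le\Prob(V>Me^t)+Ce^{-kt}\le C'e^{-kt}.
\]
Therefore $\E|\iota|=O(1)$.

\emph{Choice of a scale.} Suppose that tightness fails. Then, along a sequence, there are $\Lambda\to\infty$ with $\Lambda\le N$, constants $\delta,C>0$, and sets $\mathcal B\subset[M/C,CM]$ with $\nu(\mathcal B)\ge\delta$, such that
\[
N^{d-1}\sigma(w)\ge\Lambda\quad\text{and}\quad N\mu(Hw)\le C\sigma(Hw)\qquad\text{for }w\in\mathcal B .
\]
Take a cutoff $\chi$ equal to $1$ on $[1/(3C),C]$, and put $\phi(w)=\chi(w/M)(N^{d-1}\sigma(w))^{1/2}$. This function is stable, because $\sigma$ is constant on tracks and its sum over $w=O(M)$ is $O(N)$. Since $\nu(w)\le\mu(Hw)$, both $\phi(w)^2$ and $\phi(Hw)^2$ are at least $cM\nu(w)$ on $\mathcal B$.

Let $J=\lceil N\Lambda^{-1/d}\rceil$. Let $\eta_i(w)$ be the mean of $\phi^2$ over the block $(lJ^i,(l+1)J^i]$ that contains $w$. Near $w\asymp M$, a block of length $J^{d-1}=o(M^k)$ meets each track at most once. So on $\mathcal B$ we have $\eta_0\ge\Lambda$ and $\eta_{d-1}\le(N/J)^{d-1}\le\Lambda^{1-1/d}$.

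Put $\Lambda'=\Lambda^{1/d^2}$. After passing to a subsequence, there are a fixed $i\le r$ and $\mathcal B'\subset\mathcal B$ with $\nu(\mathcal B')\ge\delta/d$ such that $\eta_i\ge\Lambda'\eta_{i+1}$ on $\mathcal B'$. Let $L=J^i$, and call a block of length $L$ \emph{heavy} if it meets $\mathcal B'$. A block of length $JL$ contains at most $J/\Lambda'$ heavy blocks.

\emph{Recurrence at this scale.} The function $f=\phi\mathbf 1_{\mathcal B'}$ satisfies $\langle f,\phi\circ H\rangle\ge c\delta/d$. Apply Lemma \ref{lem:rec} with $q=q_0\lceil L^{1/r}\rceil$, where $q_0$ is a large constant chosen after $K$. Then $q=O(J)$ and $\Delta\asymp L$. By \eqref{eq:ZX} and $f\le\phi$,
\begin{equation}\label{eq:lower}
\Bigl\langle f,\Av_{n<J_2}\phi\circ X_n\Bigr\rangle\ge1/K-o(1).
\end{equation}

Let $I$ be a heavy block. By Lemma \ref{lem:flow}, the sets $X_n(I)$ with $n<J_2$ lie within $O(JL)$ of $I$. We claim that each integer belongs to $O(1)$ of them. If $i\ge1$, this follows from \eqref{eq:X}, since $X_nw=\tilde X_nw+O(J)$ and $J\le L$. If $i=0$, then $I=\{w\}$. Here $\Delta\ge cq_0^2$ exceeds the error $O(q_0)$ in \eqref{eq:Z}, so $Z^\flat_{n'}w<S^{n'-n}Z^\flat_nw$ for $n<n'$. The values $X_nw$ that are defined are therefore distinct, and the claim holds.

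By the Cauchy--Schwarz inequality and the injectivity of $X_n$,
\[
\sum_{w\in I}\Bigl(\Av_{n<J_2}\phi\circ X_n(w)\Bigr)^2\le\frac CJ\sum_{x:\,\operatorname{dist}(x,I)\le CJL}\phi(x)^2 .
\]
Each $x$ occurs on the right for $O(J/\Lambda')$ heavy blocks. So the left side of \eqref{eq:lower} is $O(\Lambda'^{-1/2})$, a contradiction.
\end{proof}

\subsection{Independence of growth and halving}
Let $A_L\phi(w)=\Av_{n<L}\phi(w+n)$, where $L$ is rounded up if necessary. If $\phi$ is bounded and stable and $L=o(M)$, then $A_L\phi$ is stable. Indeed, $S^n$ maps $[w,w+L)$ injectively into $[S^nw,S^n(w+L))$, so
\[
|(A_L\phi)(S^nw)-A_L(\phi\circ S^n)(w)|\le2\|\phi\|_\infty\frac{S^n(w+L)-S^nw-L}{L}.
\]
The sum of the right side over $w\le CM$ telescopes to $O(nM/N)$.

We first treat oscillation at the scale of single packets. Here the rounding errors cannot be neglected, and they provide the cancellation.

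\begin{lemma}\label{lem:round}
Fix $j_1,\dots,j_r$ and $L$. If $\phi$ is bounded and stable and $f=\phi-A_L\phi$, then
\[
\lim_{J\to\infty}\limsup_{p\to0}\Bigl\|\Av_{n<J}f\circ X_n\Bigr\|=0 .
\]
\end{lemma}
\begin{proof}
Write $e(x)=e^{2\pi ix}$. ``For most $w$'' means for all but $o(M)$ of the $w$ in any range $[M/C,CM]$. Let $\mathcal P$ be the space of real polynomials in $z$ of degree at most $d-1$. Fej\'er's theorem \cite[Ch.~1]{KN} states that $h(n)$ is equidistributed modulo $1$ if $h'(x)$ is eventually monotone, $h'(x)\to0$ and $x|h'(x)|\to\infty$. It applies to $P(w^{1/d})$ for every nonconstant $P\in\mathcal P$.

\emph{The displacement.} Fix a word $g$ and $P\in\mathcal P$. By Lemma \ref{lem:flow}(a) and (b), $P((gw)^{1/d})$ differs by $o(1)$ from a polynomial in $z$ with the same leading term as $P$. For $g=S$, call this polynomial $\mathcal SP$. The map $\mathcal S$ is linear and invertible. Since $(S^nw)^{1/d}=z+n\alpha/d+O(1/z)$,
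\begin{equation}\label{eq:deg}
\deg(\mathcal S^nP-P)=\deg P-1\qquad(n\ne0,\ \deg P\ge1).
\end{equation}
Each letter of $g$ changes the window by $\pm\lfloor\alpha x^k\rfloor$ or $\pm2\lfloor\alpha(Hx)^k\rfloor$, where $x$ is the image of $w$ under a fixed word. By equidistribution, for most $w$ the difference $gw-w$ is therefore a fixed integer combination of terms $\lfloor P(z)\rfloor$ with $\deg P=d-1$. In particular, for each fixed integer $n$, $g(w+n)=gw+n$ for most $w$.

Let $B_n(w)=X_nw-w$, which is bounded for fixed $n$, and let $D(w)=Rw-w$. For most $w$, the last observation gives $Z_nw=S^nw+B_n(w)$ and $B_n(w)=\sum_{i<n}B_1(S^iw)$. Put $\Theta=\alpha z^{d-1}$. The identity $RZ_1w=SRw$ and Lemma \ref{lem:flow}(d) give, for most $w$,
\begin{equation}\label{eq:B}
B_1(w)=D(w)-D(Sw)+\lfloor\mathcal S^{j_r}\Theta(z)+s\rfloor-\lfloor\Theta(z)\rfloor .
\end{equation}

\emph{A limiting dynamical system.} Let $\Gamma$ be the additive group generated by $\Theta$, the polynomials that occur in $D$, and their images under all powers of $\mathcal S$. It is countable, so $\Omega=\operatorname{Hom}(\Gamma,\mathbb R/\mathbb Z)$ is compact and metrizable. Let $(\mathcal S\omega)(P)=\omega(\mathcal SP)$ and $x_n(\omega)=\omega(\mathcal S^n\Theta)$. Each $w$ defines a point $\omega_w\in\Omega$ by $\omega_w(P)=P(w^{1/d})$.

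For uniform $w\in[M/C,CM]$, the law of $\omega_w$ converges to an $\mathcal S$-invariant measure $\lambda$, under which $e(\omega(P))$ has mean $0$ for every nonconstant $P$. If $\deg P\ge2$, the functions $e(\omega(\mathcal S^nP))$ are orthonormal by \eqref{eq:deg}, so their ergodic averages tend to $0$. Hence almost every ergodic component $\lambda'$ of $\lambda$ satisfies
\begin{equation}\label{eq:comp}
\int e(\omega(P))\,d\lambda'=0\qquad\text{for all }P\in\Gamma\text{ with }\deg P\ge2 .
\end{equation}

Fix such a $\lambda'$. By \eqref{eq:deg}, \eqref{eq:comp} and $d-2\ge2$, the $x_n$ are uniform and pairwise independent under $\lambda'$. For real $t$, define $(\omega+t)(P)=\omega(P)+tP_{d-1}/\alpha$, where $P_{d-1}$ is the coefficient of $z^{d-1}$ in $P$. This continuous flow commutes with $\mathcal S$ and adds $t$ to every $x_n$. By \eqref{eq:comp} it preserves all Fourier coefficients of $\lambda'$, and so it preserves $\lambda'$.

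Write $\lfloor x\rfloor=x-\{x\}$ in every term of \eqref{eq:B}, including those of $D$. The polynomial parts add up to a constant, since $B_1$ is bounded. The fractional parts from $D(w)-D(Sw)$ form a coboundary of $\mathcal S$, and so does $\{x_{j_r}+s\}-\{x_0+s\}$. Finally, $\{x_0\}-\{x_0+s\}=\mathbf 1_I(x_0)-\{s\}$, where $I=[1-\{s\},1)$. We conclude that, for fixed $n$ and most $w$, $B_n(w)=a_n(\omega_w)$, where
\begin{equation}\label{eq:cocycle}
a_n=n\bar a+D_0\circ\mathcal S^n-D_0+\kappa_n,\qquad \kappa_n=\sum_{i<n}\mathbf 1_I(x_i).
\end{equation}
Here $\bar a$ is a constant, and $D_0$ is bounded and $\lambda$-almost everywhere continuous. Since $s$ is irrational, the length of the arc $I$ is strictly between $0$ and $1$.

\emph{No resonant frequency.} Fix $\xi\notin\mathbb Z$. Apply the mean ergodic theorem to the isometry $\Psi\mapsto e(\xi a_1)\,\Psi\circ\mathcal S$ of $L^2(\lambda')$. It shows that $\Av_{n<J}e(\xi a_n)$ converges to a fixed vector $\Psi$. By ergodicity, $|\Psi|$ is constant.

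Suppose that $\Psi\ne0$, and put $\Psi_1=e(\xi D_0)\Psi/|\Psi|$. By \eqref{eq:cocycle}, $e(\xi\kappa_n)=e(-n\xi\bar a)\,\Psi_1/(\Psi_1\circ\mathcal S^n)$. So, in $L^2(\lambda')$,
\[
\sup_n\|e(\xi\kappa_n(\cdot+t))-e(\xi\kappa_n)\|\le2\|\Psi_1(\cdot+t)-\Psi_1\|\to0\qquad(t\to0).
\]
Take $t>0$ small and $n=\lfloor1/(4t)\rfloor$. The events $\{\mathbf 1_I(x_i+t)\ne\mathbf 1_I(x_i)\}$, $i<n$, are pairwise independent and have probability $2t$. Exactly one of them occurs with probability at least $2tn-(2tn)^2$, which tends to $1/4$. In that case $\kappa_n$ changes by $\pm1$. As $e(\xi)\ne1$, this contradicts the last display. Hence $\Psi=0$.

\emph{Uniformity in the frequency.} Given $\xi_0\notin\mathbb Z$ and $\epsilon>0$, we can now choose $\ell$ and then a neighbourhood $O$ of $\xi_0$ such that
\[
\int\sup_{\xi\in O}\Bigl|\Av_{n<\ell}e(\xi a_n)\Bigr|\,d\lambda'<\epsilon .
\]
Write the average over $n<J$ as an average of sliding blocks of length $\ell$, with error $O(\ell/J)$. Since $a_{i+n}=a_i+a_n\circ\mathcal S^i$, Birkhoff's theorem gives $\limsup_J\sup_{\xi\in O}|\Av_{n<J}e(\xi a_n)|\le\epsilon$ almost surely. So the convergence to $0$ is almost surely uniform on compact subsets of $\mathbb R\setminus\mathbb Z$. The function $1-\Av_{n<L}e(n\xi)$ vanishes at $\xi=0$. Therefore, $\lambda$-almost surely,
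\[
\Xi_J:=\sup_{|\xi|\le1/2}\Bigl|\Bigl(1-\Av_{n<L}e(n\xi)\Bigr)\Av_{n<J}e(\xi a_n)\Bigr|\to0\qquad(J\to\infty).
\]

Finally fix $J$ and an integer $\ell\ge L+\max_{n<J}\|a_n\|_\infty$. For most $w$, each $B_n$ with $n<J$ equals $a_n(\omega_w)$ throughout $[w,w+\ell)$. On this interval $\Av_{n<J}f\circ X_n$ is a convolution of $\phi\mathbf 1_{[w-\ell,w+2\ell)}$, with multiplier bounded by $\Xi_J(\omega_w)$. By Plancherel's theorem its mean square there is at most $3\|\phi\|_\infty^2\Xi_J(\omega_w)^2$. The function $\Xi_J$ is bounded and $\lambda$-almost everywhere continuous. Averaging over $w$ gives
\[
\limsup_{p\to0}\Bigl\|\Av_{n<J}f\circ X_n\Bigr\|^2\le C\int\Xi_J^2\,d\lambda,
\]
and the right side tends to $0$ as $J\to\infty$.
\end{proof}

\begin{proposition}\label{prop:indep}
Let $\phi,\psi$ be bounded and stable. Suppose that $\phi(\lceil Mx\rceil)$ and $\psi(\lceil Mx\rceil)$ converge weakly in $L^2(0,\infty)$ to $\overline\phi$ and $\overline\psi$. Then
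\[
\langle\phi,\psi\circ H\rangle\to\int_0^\infty\overline\phi(x)\,\overline\psi(x/2)\,dx .
\]
\end{proposition}
\begin{proof}
For $L\le L'=o(M)$, let $f=A_L\phi-A_{L'}\phi$. This function is bounded, stable and $O(1/L)$-Lipschitz, and its sum over any interval is $O(L')$. Say that $L$ and $L'$ are \emph{linked} if $\langle f,\psi\circ H\rangle\to0$. If they are not, then Lemma \ref{lem:rec} applies to the stable function $f$ along a subsequence, after changing the sign of $\psi$ if necessary. We rule this out in three cases.

\emph{Small scales: $L=1$ and $L'$ is fixed.} Take $q=1$. There are finitely many possible tuples $j_1,\dots,j_r$. For a large fixed $J$, Lemma \ref{lem:round} and \eqref{eq:ZX} contradict Lemma \ref{lem:rec}.

\emph{Intermediate scales: $L\to\infty$, $L\le N^r$ and $L'=o(NL)$.} Take $q=\lceil(\epsilon L)^{1/r}\rceil$ and $J=\lceil\epsilon N\rceil$, with $\epsilon\to0$ slowly enough. Then $q,J=o(N)$ and
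\[
q=o(\Delta),\qquad\Delta=o(L),\qquad L'=o(J\Delta).
\]
Let $w_n=X_n^\flat w$ for $w\asymp M$. The points $w_n$ and $w_{n+1}$ are the images of $SZ_n^\flat w$ and $Z^\flat_{n+1}w$ under the nondecreasing $1$-Lipschitz map $(S^{-n-1})^\flat$. So \eqref{eq:Z} gives $0\le w_n-w_{n+1}\le(1+o(1))\Delta$. Also $w_0-w_{J_2}=(1+o(1))J_2\Delta$, by \eqref{eq:X} and Lemma \ref{lem:flow}(a). Together these give $\sum_{n<J_2}|w_n-w_{n+1}-\Delta|=o(J\Delta)$. Hence, uniformly in $w$,
\[
\Av_{n<J_2}f(w_n)=\frac1{J_2\Delta}\sum_{w_{J_2}<x\le w_0}f(x)+O(\Delta/L)+o(1)=o(1).
\]
Each $X_n$ agrees with $X_n^\flat$ outside $o(M)$ points. With \eqref{eq:ZX}, this contradicts Lemma \ref{lem:rec}.

\emph{Large scales: $L=\epsilon N^{d-1}$ with $\epsilon$ fixed.} Extend $f$ to real arguments by linear interpolation, and put $\varrho(t)=\langle f,f\circ\tilde S^t\rangle$. On $[0,1]$ this function is bounded and Lipschitz, uniformly in $p$. For $t\in[0,1]$ and $n=o(N)$, Lemma \ref{lem:flow}(a) and stability give
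\[
\varrho(t+n)=\langle S^n_*f,f\circ\tilde S^t\rangle+o(1)=\varrho(t)+o(1).
\]
Choose an integer $J'=o(N)$ with $L'=o(J'N^{d-1})$. Since $1/F$ is monotone for large arguments, the second mean value theorem gives
\[
\int_0^{J'}f(\tilde S^tw)\,dt=\int_w^{\tilde S^{J'}w}\frac{f(x)}{F(x)}\,dx=O(L'/N^{d-1})=o(J').
\]
It follows that $\int_0^1\varrho\to0$. For fixed $n$, Lemma \ref{lem:flow}(b) gives $\langle f,f\circ T^n\rangle=\varrho(\{n\theta\})+o(1)$. As $\theta$ is irrational, the points $\{n\theta\}$ are equidistributed. For a large fixed $J$, this contradicts the first inequality of Lemma \ref{lem:rec}.

\emph{Joining the scales.} For fixed $\epsilon$, $A_{\epsilon M}\phi(\lceil Mx\rceil)$ converges in $L^2$ to $\epsilon^{-1}\int_x^{x+\epsilon}\overline\phi$. A diagonal argument gives $L_*$ with $N^{d-1}\le L_*=o(M)$ such that $A_{L_*}\phi(\lceil Mx\rceil)\to\overline\phi$ in $L^2$. So the proposition holds with $A_{L_*}\phi$ in place of $\phi$.

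By the first case and a diagonal argument, $1$ is linked to some $L_0\to\infty$ with $L_0\le N^{1/2}$. By the third case and a diagonal argument, $L_*$ is linked to some $L_1$ with $N^r\le L_1=o(N^{d-1})$. By the second case, consecutive terms of
\[
L_0,\ N^{1/2},\ N,\ N^{3/2},\ \dots,\ N^r,\ L_1
\]
are linked. Thus $1$ is linked to $L_*$, which completes the proof.
\end{proof}

We can now give the approximation for individual window sizes.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ be rational and let $k=1-1/d$ for an integer $d\ge4$. With $M=p^{-1/(2-k)}$ and $\Phi$ as in \eqref{eq:Phi},
\[
\lim_{p\to0}\ \sum_{w\ge1}\Bigl|\pi(w)-\frac1M\,\Phi\Bigl(\frac wM,\frac{b(w)}M\Bigr)\Bigr|=0 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:roots}(b), it suffices to show that $\|\pi-\pi^*\|_1\to0$. Let $\varepsilon(w)$ be the sign of $\pi(w)-\pi^*(w)$. By \eqref{eq:cycle},
\[
\|\pi-\pi^*\|_1=\sum_v(\mu(v)-\overline\mu(v))\,\psi_0(v),\qquad
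\psi_0(v)=\frac1{\E[G]}\sum_{w\succeq v}Q(v,w)\varepsilon(w).
\]
The function $\psi_0$ is bounded, by \eqref{eq:Q}. It satisfies $\psi_0(v)=\varepsilon(v)/\E[G]+(1-p)^v\psi_0(Sv)$, so $\psi_0(Sv)-\psi_0(v)=O(1/N)$ for $v=O(M)$. Hence $\psi(v)=\chi(v/M)\psi_0(v)$ is stable for every cutoff $\chi$. By Proposition \ref{prop:weak}, it is enough to prove that $\sum(\mu-\overline\mu)\psi\to0$ for each $\chi$. Passing to a subsequence, we may assume that $\psi$ has a weak limit $\overline\psi$. Then $\sum\overline\mu\psi\to\int m\overline\psi$.

Take a cutoff $\chi_1$ equal to $1$ near $2\operatorname{supp}\chi$. For fixed $\Lambda$, put
\[
\phi(w)=\chi_1(w/M)\min\{M\nu(w),\Lambda\}.
\]
By \eqref{eq:balance}, $\sum_w|\pi(Sw)-\pi(w)|\le2/\E[G]$. For $w=O(M)$, the factor multiplying $\pi(w)$ in \eqref{eq:nu} is bounded and changes by $O(1/N)$ under $S$. So $M^{-1}\sum|\phi\circ S^n-\phi|=O(n/N)$, and $\phi$ is bounded and stable.

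Let $\epsilon_\Lambda=\limsup\Prob(M\nu(U)>\Lambda)$. The truncation removes mass at most $\epsilon_\Lambda+o(1)$ from $\nu$. By Proposition \ref{prop:weak}, any weak limit of $\phi$ is therefore within $\epsilon_\Lambda$ of $\chi_1(x)m(x/2)/2$ in $L^1$. Proposition \ref{prop:indep} now gives
\[
\sum_v\mu(v)\psi(v)=\sum_w\nu(w)\psi(Hw)=\int_0^\infty\tfrac12m(x/2)\overline\psi(x/2)\,dx+O(\epsilon_\Lambda)+o(1).
\]
The integral equals $\int m\overline\psi$. By Proposition \ref{prop:tight}, $\epsilon_\Lambda\to0$ as $\Lambda\to\infty$, and the theorem follows.
\end{proof}

\section{Error of the fluid approximation}\label{sec:error}
By \eqref{eq:ident}, the fluid density is the average of $\Phi$ over the position of the root. We now measure how much is lost by this averaging.

\begin{corollary}
Under assumption \eqref{eq:hyp}, the total variation distance $\frac12\|\pi-\overline\pi\|_1$ converges to
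\[
\tau=\frac12\int_0^\infty\!\!\int_0^1\bigl|\Phi(x,x\zeta^{1/k})-\rho(x)\bigr|\,d\zeta\,dx .
\]
This limit does not depend on $\alpha$, and
\[
\tau\ge\frac{\theta-a^{1-k}}{\theta-1},\qquad\text{where }a=1+\frac{\theta-1}{1-k}.
\]
In particular, $\tau>1/5$ for $k=3/4$.
\end{corollary}
\begin{proof}
The convergence follows from Theorem \ref{thm:main} and Lemma \ref{lem:roots}(a). A change of $\alpha$ only rescales $x$.

Both $\Phi(x,x\zeta^{1/k})$ and $\rho(x)$ are probability densities in $(x,\zeta)$. The second gives mass $1-a^{-k}$ to the set $\{\zeta>a^{-k}\}$. By Fubini's theorem, the first gives it mass
\[
\frac1{\alpha\gamma}\int_0^\infty m(t)\int_t^{at}e^{y(t)-y(x)}\bigl(x^{-k}-(at)^{-k}\bigr)\,dx\,dt .
\]
Bound the exponential by $1$ and use the definition of $\gamma$. This mass is then at most
\[
\frac{a^{1-k}-1-(1-k)(a-1)a^{-k}}{\theta-1}=\frac{a^{1-k}-1}{\theta-1}-a^{-k}.
\]
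Subtracting the two masses gives the bound. For $k=3/4$ we have $1.18920<\theta<1.18921$, $a<1.7569$ and $a^{1/4}<1.1513$. So $\tau>0.0379/0.18921>1/5$.
\end{proof}

For the standard parameters and small $p$, the proof exhibits an event whose probability the fluid approximation overestimates by more than $0.2$. It is the event $W_n<a\,b(W_n)$, with $a\approx1.757$. The first-order throughput is not affected, since it depends on the window only through its mean.

\section{Conclusion}\label{sec:conc}
We have studied TCP Compound under independent losses, with halving at a loss and rounding down in every RTT. For all $\alpha>0$ and $k\in(0,1)$, the fluid limit describes the stationary window in the weak sense but not in total variation. For rational $\alpha$ and $k=1-1/d$ with $d\ge4$, one more variable repairs the approximation, namely the root of the track on which the window lies.

We have not proved Theorem \ref{thm:main} for other parameters, and our proof gives no rate of convergence. Our results also do not cover models that carry fractional packets from one RTT to the next.

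\appendix
\section{Appendix}\label{app}
\begin{proof}[Proof of Lemma \ref{lem:flow}]
Let $F(w)=\sum_{i=1}^{d-1}f_iz^{d-i}$. In the variable $1/z$, the flow is generated by a polynomial vector field with a double zero at the origin. The same is true of $\tilde T^t$, whose vector field is $2F(w/2)=\sum f_i\theta^iz^{d-i}$. This proves the first claim of (b).

In the expansion $\tilde S^1w=w+F+\frac12FF'+\cdots$, the coefficient of $z^{d-i}$ is $f_i$ plus a polynomial in $f_1,\dots,f_{i-1}$. So we can choose the $f_i$ in turn to make $\tilde S^1w=w+\alpha w^k+O(1)$. This gives $f_1=\alpha$ and $f_2=-k\alpha^2/2$.

For $w\asymp M$, each relaxed letter differs from the corresponding smooth letter by $O(1)$. Each smooth letter moves $w$ by $O(M/N)$ and has derivative $1+O(1/N)$. Composing $\ell=o(N)$ letters gives the estimates in (a). The maps $S$ and $T$ omit $O(M/N)$ values below $CM$. By injectivity, each letter removes $O(M/N)$ starting points from the domain. This proves (a).

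Now use the coordinate $u$ with $du=dw/F(w)$. In it, $\tilde S^t$ is translation by $t$. The derivative $dz/du=\alpha/d+O(1/z)$ is a polynomial in $1/z$, so $z\sim\alpha u/d$ and $u\asymp N$. The velocity $h_0=2F(w/2)/F(w)$ of $\tilde T^t$ is a rational function of $z$, and
\[
h_0-\theta\sim-\frac{k\alpha(\theta^2-\theta)}{2z}\sim-\frac{c_0}u,\qquad c_0=\tfrac12(d-1)(\theta^2-\theta).
\]
This proves the second claim of (b). Since $h_0$ and $dz/du$ are rational in $z$, the relation $h_0-\theta\sim-c_0/u$ may be differentiated any number of times.

For $i\ge1$, the flow $\tilde R_i^{-1}\tilde S^t\tilde R_i$ has velocity $h_i=1/\tilde R_i'$, with the derivative taken in the coordinate $u$. Also $\tilde R_i$ is the time $j_i$ map of the flow $u\mapsto u_t$ with velocity $h_{i-1}$. Hence
\[
h_i(u)=\exp\Bigl(-\int_0^{j_i}h_{i-1}'(u_t)\,dt\Bigr).
\]
We claim that
\begin{equation}\label{eq:h}
h_i(u)-1\sim-c_0\,i!\,j_1\cdots j_i\,u^{-i-1}\qquad(1\le i\le r),
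\end{equation}
and that this relation may again be differentiated any number of times. Indeed, by induction $h_{i-1}$ is bounded together with all its derivatives as a function of $u/N$. Since $t\le j_i=o(N)$, the map $u/N\mapsto u_t/N$ tends to the identity with all its derivatives. So the integral is asymptotic to $j_ih_{i-1}'(u)$, with all its derivatives. It is $o(1)$, and \eqref{eq:h} follows.

We have $F(w)\sim\alpha^dd^{1-d}u^{d-1}$. With $i=r=d-2$, \eqref{eq:h} gives $(h_r-1)F\sim-\Delta$. The $u$-coordinates of $\tilde X_{n+1}w$ and $\tilde X_nw$ differ by the integral of $h_r-1$ over one unit of time. This proves \eqref{eq:X}. In the same way, $\tilde Z_1w=\tilde S^1w-(1+o(1))\Delta$.

The word $R$ has length $O(q)$, so (a) gives $Z_n^\flat w=\tilde R^{-1}(S^nR^\flat w)+O(q)$. Using this for $n$ and $n+1$, we get $Z^\flat_{n+1}w=\tilde Z_1(Z_n^\flat w)+O(q)$. This proves \eqref{eq:Z}.

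Finally, $r-1\ge1$. By \eqref{eq:h}, the $u$-coordinate of $\tilde Rw$ minus that of $\tilde S^{j_r}w$ is asymptotic to $-c_0(r-1)!\,j_1\cdots j_r\,u^{-r}$. The derivative of $\alpha w^k$ with respect to $u$ is asymptotic to $(d-1)\alpha^dd^{1-d}u^r$. The product of these two expressions is $-\frac{d-1}{d-2}\Delta$. An error $O(1)$ in $w$ changes $\alpha w^k$ by $O(1/N)$, so (d) follows.
\end{proof}

\end{document}
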